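# Order and variable selection for high-dimensional regression-based hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression-based hidden Markov models (RHMMs) allow covariate effects to change with an unobserved state. We determine how many subjects $n$ are needed to find the order and the coefficients when $s$ of $p$ covariates are relevant. Consider the linear Gaussian RHMM with independent standard Gaussian covariates, any fixed numbers of states and visits, and any transition matrix. A finite condition, called masking, divides these models into two classes. Without masking, a polynomial-time procedure that needs no initial values succeeds once $n\gg s\log p$. With masking, this sample size still suffices for exhaustive search, and $n\gg s^2\log p$ suffices in polynomial time. However, if $p\ge s^{2+\epsilon}$, statistical query algorithms and low-degree polynomials fail in the worst case until $n$ is about $s^2$. We then remove the Gaussian assumptions. Suppose that the covariates have fresh variation at each visit, moments are bounded, and the $K$ states have distinct regression functions. For a stationary chain with an invertible transition matrix and at least $2K-1$ visits, every unmasked RHMM can be fitted by a bounded number of ordinary regressions, at the rate of the regression method plus $n^{-1/2}$. For almost all parameters, three visits suffice.

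*Keywords:* hidden Markov model, high-dimensional data, longitudinal data, order selection, statistical–computational gap.

## 1. Introduction

An RHMM links a longitudinal response to covariates through a regression whose coefficients follow a hidden Markov chain. Its user must decide how many states there are and which covariates matter. In medical studies, the first decision is read as a number of disease stages. The second may involve many more measurements than there are subjects.

With a fixed number of covariates, the order can be selected by fusing the states of an overfitted model. Chen and Khalili [5] introduced this approach for mixtures, Hung et al. [12] applied it to hidden Markov models, and Manole and Khalili [20] extended it to vector parameters. Lin and Song [18] developed it for RHMMs. They left open simultaneous order and variable selection in high dimensions, as well as the treatment of functional and image predictors. Penalized likelihoods for sparse mixtures of regressions are studied in [25], and in [13] for an overspecified order. These likelihoods are nonconvex. The guarantees for high-dimensional Markov-switching EM in [17] need the number of regimes and an initial value near the truth.

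Part of this difficulty is intrinsic. A balanced mixture of two regressions with coefficients $\beta$ and $-\beta$ is learnable from about $s\log p$ observations, but there is strong evidence that efficient algorithms need about $s^2$ [3, 9]. Arpino and Venkataramanan [2] showed that, for two components of equal norm, this barrier is confined to a narrow symmetric regime. These results do not cover more states or serial dependence.

This study locates the barrier for all linear RHMMs with independent standard Gaussian covariates, Gaussian errors and fixed numbers of states and visits. Mixtures of any number of regressions are the case of one visit. Theorems 1 and 2 show that the required sample size is $s\log p$ or about $s^2$, according to an explicit condition on the partitions of the states. The $s^2$ lower bound is a worst-case result for statistical query algorithms and low-degree polynomials. Theorems 3 and 4 show that the Markov structure can replace the Gaussian assumptions. For a stationary chain with an invertible transition matrix, distinct regression functions and enough visits, the same condition lets us reduce the RHMM to ordinary regression. The reduction needs moment bounds and covariates with fresh variation at each visit, but no likelihood.

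Several ideas come from earlier work. Conditioning on directions already learned is the central device for Gaussian multi-index models [6, 7, 26]. Masking is an explicit counterpart, for hidden chains with sparse coefficients, of the generative leap two in [6]. Our lower bounds use the standard techniques of [8, 10, 14]. The spectral step follows [1, 11, 21], and estimating the order by a rank appears in [15]. The new elements are the criterion, the matching bounds for order and coefficients, and the reduction that attains the same criterion without Gaussian covariates.

Section 2 describes the model and states the classification. Section 3 gives the estimation procedures and the reduction. Section 4 presents examples, and Section 5 concludes. Proofs are in the Appendices.

## 2. Regression-based Hidden Markov Model

### 2.1. Model Description

We observe $n$ independent subjects at $T\ge1$ visits and suppress the subject index. The hidden states $S_1,\dots,S_T$ form a Markov chain on $\{1,\dots,K\}$ with transition matrix $P$ and initial law $\pi$, where every $\pi_k>0$. The responses are

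$$y_t=\alpha_{S_t}+z_t^\top\beta_{S_t}+\sigma_{S_t}\varepsilon_t,\qquad \sigma_k>0. \tag{1}$$

The variables $z_t\sim N(0,I_p)$ and $\varepsilon_t\sim N(0,1)$ are independent of each other, across visits, and of the chain.

The active set $\mathcal A=\bigcup_k\operatorname{supp}\beta_k$ has at most $s$ elements. As in fusion methods, the *order* $K_0$ is the number of distinct triples $(\alpha_k,\beta_k,\sigma_k)$. We know a bound $\bar K\ge K$ and a bound on $|\alpha_k|$, $\|\beta_k\|$ and $\sigma_k$. Estimation errors are understood up to relabeling of the distinct states.

The *shape* of the model is $(T,\pi,P,\alpha,\sigma,G)$, where $G=(\beta_k^\top\beta_l)_{k,l}$. It is fixed and unknown, while $n,p\to\infty$ and $s$ may grow. The *class* of a shape consists of all models with that shape and $|\mathcal A|\le s$. We write $a_n\gg b_n$ for $a_n/b_n\to\infty$, and $\kappa$ for a sufficiently large constant.

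### 2.2. Masked States

Given a partition of the states, let $C_t$ be the block containing $S_t$, and let $C=(C_1,\dots,C_T)$.

**Definition 1.** A partition is *masking* if some block contains two states with different coefficient vectors, and any two states $k,l$ in the same block satisfy

$$\alpha_k=\alpha_l,\qquad \sigma_k^2+\|\beta_k\|^2=\sigma_l^2+\|\beta_l\|^2,\qquad (\beta_k-\beta_l)^\top E(\beta_{S_t}\mid C)=0 \tag{2}$$

almost surely, for all $t\le T$. A shape is *masked* if it has a masking partition.

The first two equalities say that the response alone does not distinguish states within a block. The third says that even knowledge of the whole block path gives no first-order information about the directions separating them. These are finitely many equations, and they involve the coefficients only through $G$.

### 2.3. Asymptotic Properties of Order and Variable Selection

**Theorem 1.** *Consider model (1) with a fixed shape. The following hold uniformly over its class.*

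*(i) Suppose that the shape is not masked and $n\gg s\log p$. The polynomial-time procedure of Section 3.1 satisfies*

$$P(\hat K=K_0)\to1,\qquad \max_k\big(|\hat\alpha_k-\alpha_k|+\|\hat\beta_k-\beta_k\|\big)=O_p\big(\sqrt{s\log p/n}\big). \tag{3}$$

*If also $\min_{j\in\mathcal A}\max_k|\beta_{kj}|\gg\sqrt{\log p/n}$, then $P(\hat{\mathcal A}=\mathcal A)\to1$.*

*(ii) For every shape, an exhaustive search that knows $s$ achieves (3) when $n\gg s\log p$. When $n\gg s^2\log p$, a polynomial-time procedure achieves (3) with $s^2$ in place of $s$.*

For the converse we use the statistical query (SQ) model of [10]. An SQ algorithm with sample size $n$ adaptively chooses functions $\psi$ of one subject's data with values in $[0,1]$. For each, it receives some number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu=E\psi$.

**Theorem 2.** *Consider model (1) with a fixed shape. Let $s\to\infty$ and $p\ge s^{2+\epsilon}$ for some $\epsilon>0$.*

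*(i) If $G\ne0$ and $n=o(s\log p)$, no estimator of the coefficients is uniformly consistent over the class.*

*(ii) If the shape is masked, there are a prior on its class and a model $Q$ of the form (1), of order less than $K_0$, with the following properties.*

- *(a) Let $n=o(s^2)$, and let an SQ algorithm make $p^{O(1)}$ queries and return an order and at most $\bar K$ vectors. With probability $1-o(1)$ under the prior, the expectations under $Q$ are valid answers to all its queries. With those answers it returns the same order as under $Q$. Moreover, with probability $1-o(1)$, all its vectors miss some $\beta_k$ by a fixed positive distance.*
- *(b) Let $nD=o(s^2)$, and let $\mathbb P$ be the law of the data under the prior. Uniformly over polynomials $F$ of degree at most $D$ in the data of all $n$ subjects,*
$$|E_{\mathbb P}F-E_QF|\le o(1)\sqrt{\operatorname{var}_QF}.$$

**Remark 1.** Within these computational models, the sample size for finding both the order and the coefficients is therefore $s\log p$ or, up to a logarithm, $s^2$. No intermediate or larger exponent occurs, however many states there are. Hardness refers to the worst case in the class. Additional information about the supports can make a subclass easier.

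## 3. Estimation

Both procedures split the subjects into $\bar K+1$ folds of equal size. A *random combination* is a linear combination with fresh independent $N(0,1)$ coefficients.

### 3.1. Algorithm for Gaussian Covariates

**Step 1.** For $j=1,\dots,\bar K$, draw independent standard normal variables $\vartheta,\omega_1,\dots,\omega_T,\eta_1,\dots,\eta_T$. Let $\zeta_1,\dots,\zeta_T$ be random combinations of $\hat v_1,\dots,\hat v_{j-1}$, equal to zero if $j=1$. Over fold $j$, average the vector

$$Z=\cos\Big\{\vartheta+\sum_t(\omega_ty_t+\zeta_t^\top z_t)\Big\}\sum_t\eta_tz_t .$$

Obtain $\hat v_j$ by setting to zero the coordinates of absolute value below $\kappa\|\eta\|\sqrt{\log p/n}$.

**Step 2.** Let $\hat{\mathcal A}$ be the union of the supports of the $\hat v_j$. Let $\hat V$ be a $p\times\bar K$ matrix with orthonormal columns whose range contains all the $\hat v_j$.

**Step 3.** On the last fold, $(y_1,\hat V^\top z_1)$ follows a mixture of regressions of fixed dimension. Compare characteristic functions in $L^2$ of the standard Gaussian measure. For each $j\le\bar K$, take a grid of mesh $1/n$ in the bounded parameter space of $j$-component mixtures. Let $\hat K$ be the least $j$ for which a grid point is within $n^{-1/4}$ of the empirical characteristic function. The closest such point gives intercepts $\hat\alpha_k$ and slopes $\hat b_k$. Put $\hat\beta_k=\hat V\hat b_k$.

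The distances in Step 3 are explicit Gaussian integrals, and the grids have $n^{O(\bar K^2)}$ points. The running time is polynomial for fixed $\bar K$ and $T$.

### 3.2. Reduction to Ordinary Regression

We now let the covariates $x_t$ take values in an arbitrary space, and we assume no parametric law for the data. Let $T\ge3$ and $L=\lfloor(T-1)/2\rfloor$. Visit $L+1$ is called the *middle* visit.

**A1.** There are $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_T$ such that the whole chain is $\mathcal F_0$-measurable and $(x_t,y_t)$ is $\mathcal F_t$-measurable. Each $x_t$ has law $\nu$. For a closed subspace $\mathcal H\subset L^2(\nu)$ and distinct $m_1,\dots,m_K\in\mathcal H$,

$$E\{y_th(x_t)\mid\mathcal F_{t-1}\}=\langle m_{S_t},h\rangle\qquad\text{for all }h\in\mathcal H .$$

Suppose, for example, that the covariates are independent and identically distributed across visits, independent of the chain, and that the pairs $(x_t,y_t)$ form a hidden Markov model. Then A1 holds, with $m_k$ the projection on $\mathcal H$ of the regression function in state $k$, provided these projections are distinct.

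A function $\phi(x,y)$ is a *feature* with *profile* $\ell\in\mathbb R^K$ if $E\{\phi(x_t,y_t)\mid\mathcal F_{t-1}\}=\ell_{S_t}$ for all $t$. The constant $1$ is a feature, and so is $yh(x)$ for every $h\in\mathcal H$. The user may supply finitely many further features, called *seeds*. In the example above, $y$ and $y^2$ are seeds.

**A2.** The responses are bounded in $L^{16T}$ and the seeds in $L^{8T}$. The quantities $T$, $\pi$, $P$, $\Gamma=(\langle m_k,m_l\rangle)_{k,l}$ and the seed profiles are fixed.

**A3.** A regression method has rate $r_n\to0$ in the following sense. It receives one fold of independent copies of a pair $(x,w)$, where $x\sim\nu$ and the projection of $w$ on $\mathcal H$ is $\sum_ka_km_k$. It returns $\hat f\in\mathcal H$ with

$$\Big\|\hat f-\sum_ka_km_k\Big\|_{L^2}=O_p(r_n),\qquad\|\hat f\|_{L^{16T}}=O_p(1).$$

For each constant $B$, these bounds are uniform over $\|w\|_{L^8}\le B$ and $\|a\|\le B$.

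The procedure keeps a list of features, which starts with $1$ and the seeds. A *past product* multiplies independent random combinations of the listed features, evaluated at visits $1,\dots,L$. A *future product* does the same at visits $L+2,\dots,2L+1$.

**Step 1.** Repeat $\bar K-1$ times, each time on a new fold. Multiply $y_{L+1}$ by a past product and a future product, and regress the result on $x_{L+1}$. Add $y\hat f(x)$ to the list.

**Step 2.** Draw a vector $u$ of $\bar K$ past products, a vector $v$ of $\bar K$ future products, and a random combination $\phi$ of the features. On a new fold, let $\hat A_0$ and $\hat A_1$ be the averages of $uv^\top$ and $\phi(x_{L+1},y_{L+1})uv^\top$. Let $\hat K$ be the number of singular values of $\hat A_0$ above $n^{-1/4}$. Let $\hat W$ be the pseudo-inverse of the best rank-$\hat K$ approximation of $\hat A_0$. Let $\hat\Pi_1,\dots,\hat\Pi_{\hat K}$ be the spectral projectors of $\hat W\hat A_1$ for its nonzero eigenvalues.

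**Step 3.** On the last fold, obtain $\hat m_k$ by regressing $(v^\top\hat\Pi_k\hat Wu)\,y_{L+1}$ on $x_{L+1}$.

To describe when this succeeds, write $D_\ell=\operatorname{diag}(\ell)$ and use $\odot$ for the entrywise product. For a subspace $\mathcal L\subset\mathbb R^K$, let $R_L(\mathcal L)$ and $O_L(\mathcal L)$ be the respective spans of the vectors

$$r^\top=\pi^\top D_{\ell_1}P\cdots D_{\ell_L}P,\qquad o=PD_{\ell'_1}\cdots PD_{\ell'_L}\mathbf 1,\qquad \ell_i,\ell_i'\in\mathcal L. \tag{4}$$

**Definition 2.** Let $\mathcal L_*$ be the smallest subspace that contains $\mathbf 1$, the seed profiles, and $\Gamma(r\odot o)$ for all $r\in R_L(\mathcal L_*)$ and $o\in O_L(\mathcal L_*)$. The model is *resolvable* if $R_L(\mathcal L_*)=O_L(\mathcal L_*)=\mathbb R^K$.

**Theorem 3.** *Under A1–A3, suppose that the model is resolvable. With probability tending to one, $\hat K=K$ and fewer than $2\bar K$ regressions are run. Moreover,*

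$$\max_k\|\hat m_k-m_k\|_{L^2}=O_p(r_n+n^{-1/2}).$$

In this setting, a partition with a block of at least two states is *masking* if every seed profile is constant on blocks and

$$\langle m_k-m_l,\,E(m_{S_t}\mid C)\rangle=0$$

for all $t\le T$ and all $k,l$ in a common block. For model (1) with distinct regression functions and seeds $y$ and $y^2$, this is Definition 1.

**Theorem 4.** *Assume A1, and let $P$ be invertible.*

*(i) If the chain is stationary and $T\ge2K-1$, the model is resolvable if and only if it is not masked.*

*(ii) Let $T\ge3$ and $N=\Gamma\operatorname{diag}(\pi^\top P^L)P$. The model is resolvable, even without seeds, if $\mathbf 1,N\mathbf 1,\dots,N^{K-1}\mathbf 1$ are linearly independent. This holds for almost every $(\pi,P,\Gamma)$ with $\Gamma$ positive definite, also when $P$ is restricted to a band.*

### 3.3. Choice of the Regression Method

For sparse models we use a robust form of the Dantzig selector [4]. Let $\hat\Sigma$ be the average of $xx^\top$, and let $\hat c$ be the coordinatewise median-of-means estimate of $E(xw)$, with $\lceil16\log p\rceil$ blocks. Put $\hat\varsigma=1+(\text{average of }w^4)^{1/4}$. Define $\hat f(x)=x^\top\hat\theta$, where

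$$\hat\theta\in\operatorname{argmin}\big\{\|\theta\|_1:\ \|\hat\Sigma\theta-\hat c\|_\infty\le\lambda\big\},\qquad\lambda=\kappa\hat\varsigma\sqrt{\log p/n}.$$

**Proposition 1.** *Let $\mathcal H$ be the linear functions of $x\in\mathbb R^p$. Suppose that $x$ has bounded sub-Gaussian norm and that the eigenvalues of $\Sigma=Exx^\top$ are bounded away from zero, with known bounds. If the $m_k$ together involve at most $s$ coordinates and $n\gg s\log p$, this method satisfies A3 with $r_n=\sqrt{s\log p/n}$.*

Combining Theorems 3 and 4 with Proposition 1, applied to $x=(1,z^\top)^\top$, gives the following.

**Corollary 1.** *In (1), let $z_t$ have any centered sub-Gaussian law with unknown covariance $\Sigma_z$, subject to the bounds in Proposition 1. Let $\varepsilon_t$ have mean zero, variance one and a bounded moment of order $16T$. Define the shape with $G=(\beta_k^\top\Sigma_z\beta_l)_{k,l}$. Suppose that the pairs $(\alpha_k,\beta_k)$ are distinct, the chain is stationary, $P$ is invertible, $T\ge2K-1$, and the shape is not masked. If $n\gg s\log p$, then (3) is attained in polynomial time by solving fewer than $2\bar K$ linear programs.*

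## 4. Examples

The first three examples illustrate Definition 1. The last three illustrate the reduction, and assume A2, resolvability and distinct $m_k$.

**Example 1 (two states).** For a stationary chain, the shape with $\beta_1\ne\beta_2$ is masked exactly when the two response laws agree and

$$(\beta_1-\beta_2)^\top(\pi_1\beta_1+\pi_2\beta_2)=0.$$

This includes the symmetric case of [2, 3, 9], and also unbalanced models with unequal noise variances.

**Example 2 (the chain decides).** Let $K\ge2$, let the $\beta_k$ be orthogonal with equal positive lengths, and let $\alpha_k$ and $\sigma_k$ be constant in $k$. Condition (2) then says that, given $C$, each $S_t$ is uniform on its block. If the $\pi_k$ are distinct, the shape is unmasked, although all states have the same response law. If $\pi$ is uniform and $P$ is doubly stochastic, the shape is masked for every $T$.

**Example 3 (one follow-up visit changes the exponent).** Take three states with uniform $\pi$ and

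$$\beta_1=-\beta_2\ne0,\qquad\beta_3=0,\qquad\alpha_1=\alpha_2\ne\alpha_3,\qquad\sigma_1=\sigma_2.$$

The only candidate partition is $\{1,2\},\{3\}$, and it is masking when $T=1$. If $P_{31}\ne P_{32}$, it is not masking for $T\ge2$, because the mean of $\beta_{S_2}$ given $S_1=3$ and $S_2\ne3$ is a nonzero multiple of $\beta_1$. A second visit thus lowers the requirement from about $s^2$ to $s\log p$.

**Example 4 (generalized linear responses).** Let the covariates be centered Gaussian, independent across visits, with an unknown well-conditioned covariance. Let the mean in state $k$ be $b'(\alpha_k+z^\top\beta_k)$, as in logistic or Poisson regression. Take $\mathcal H$ to be the affine functions. By Stein's identity, the slope of $m_k$ is $E\{b''(\alpha_k+z^\top\beta_k)\}\beta_k$; compare [16]. Theorem 3 gives the order, and each $\beta_k$ up to a positive factor, at the sparse rate.

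**Example 5 (functional and image predictors).** Let $x_t$ be a centered Gaussian curve or image, independent across visits, with known standardized principal component scores $e_1,e_2,\dots$. Let $\mathcal H$ be their closed span, and suppose that $\sum_jj^{2\gamma}\langle m_k,e_j\rangle^2$ is bounded. Averaging $we_j(x)$ for $j\le n^{1/(2\gamma+1)}$ gives variance $O(1/n)$ per coefficient and squared bias $O(n^{-2\gamma/(2\gamma+1)})$. All $L^q$ norms with $q<\infty$ are equivalent on $\mathcal H$. Hence A3 holds, and every state is estimated at the usual rate $n^{-\gamma/(2\gamma+1)}$.

**Example 6 (unmodeled heterogeneity).** Let $y_t=x_t^\top\beta_{S_t}+e_t$, where $x_t$ is centered and independent of $(\mathcal F_{t-1},e_t)$. Then A1 holds for linear functions, with no seeds. The term $e_t$ may contain subject effects, baseline covariates, lagged responses and serially correlated errors, all depending on the states. Such omitted structure is known to inflate the order chosen by information criteria [22]. It does not affect the consistency of $\hat K$.

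## 5. Discussion

For the Gaussian model (1), masking marks the boundary between the sample sizes $s\log p$ and $s^2$. Under the conditions of Theorems 3 and 4(i), every model on the favorable side can be fitted by ordinary regression, with no likelihood and no initial values.

The results have limitations. First, the $s^2$ lower bound concerns SQ algorithms and low-degree polynomials, and is not a theorem about all polynomial-time algorithms. Second, the shape is fixed. The constants depend on it, and no uniformity is claimed near masked shapes or for growing $K$. Third, the covariates need fresh variation at each visit. Serially dependent covariates are covered by Example 6 only when their independent innovations are observed. Finally, we have not studied finite-sample performance.

## Appendix A: Auxiliary Results

We use four standard facts.

**F1** [19, Theorem 2]. For $n$ independent copies of a variable with variance at most $v^2$, the median of means with $\lceil8\log(1/\delta)\rceil\le n$ blocks has error at most $\kappa v\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.

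**F2** [23, Theorem 6]. Under the design conditions of Proposition 1, let $n\gg s\log p$ and $|\mathcal A|\le s$. With probability tending to one, $h^\top\hat\Sigma h\ge\|h\|^2/\kappa$ for all $h$ with $\|h_{\mathcal A^c}\|_1\le\|h_{\mathcal A}\|_1$.

**F3.** Exponentials of distinct complex polynomials that vanish at the origin are linearly independent over the polynomials, as functions of real variables.

**F4.** A real-analytic function of a standard Gaussian vector is either identically zero or almost surely nonzero.

For a triple $(\alpha_k,\beta_k,\sigma_k)$, the characteristic function of $(y,z)$ is

$$\varphi_k(\omega,\zeta)=\exp\Big\{i\omega\alpha_k-\tfrac12\omega^2(\sigma_k^2+\|\beta_k\|^2)-\omega\zeta^\top\beta_k-\tfrac12\|\zeta\|^2\Big\}. \tag{5}$$

**Lemma 1.** *In model (1), let $\hat V$ be independent of the last fold, and suppose that*

$$\epsilon_n=\max_k\|\beta_k-\hat V\hat V^\top\beta_k\|=o_p(1).$$

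*Then Step 3 of Section 3.1 gives $P(\hat K=K_0)\to1$ and coefficient errors at most $\epsilon_n+O_p(n^{-1/2})$.*

**Proof.** Given $\hat V$, the pair $(y_1,\hat V^\top z_1)$ is exactly a Gaussian mixture of regressions. Its intercepts, slopes and variances are

$$\alpha_k,\qquad b_k=\hat V^\top\beta_k,\qquad\sigma_k^2+\|\beta_k-\hat V\hat V^\top\beta_k\|^2.$$

Merge identical triples. With probability tending to one, the parameter $\Psi^*$ lies in a fixed compact set $\Theta^*$ of mixtures with $K_0$ distinct components and positive weights.

Let $\Phi(\Psi)$ be the characteristic function of a mixture. By F3 and (5), it determines the mixing measure. By compactness, $\Phi(\Theta^*)$ is at a positive distance from the bounded mixtures with fewer components.

The derivative of $\Phi$ at $\Psi^*$ is injective. Indeed, with $w_k$ the weights and a dot denoting a perturbation, it equals

$$\sum_k\Big[\dot w_k+w_k\big\{i\omega\dot\alpha_k-\tfrac12\omega^2(\dot{\sigma_k^2}+2b_k^\top\dot b_k)-\omega\zeta^\top\dot b_k\big\}\Big]\varphi_k .$$

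By F3, this vanishes only for the zero perturbation. Identifiability, injectivity of the derivative and compactness together give, after relabeling,

$$\|\Phi(\Psi)-\Phi(\Psi^*)\|\ge\|\Psi-\Psi^*\|/\kappa$$

for all bounded $K_0$-component $\Psi$ and all $\Psi^*\in\Theta^*$.

The empirical characteristic function has mean squared error $O(1/n)$, and the grid adds an error $O(1/n)$. Hence $\hat K=K_0$ with probability tending to one, and $\hat\Psi-\Psi^*=O_p(n^{-1/2})$. Finally, $\|\hat V\hat b_k-\beta_k\|\le\|\hat b_k-b_k\|+\epsilon_n$. □

**Lemma 2.** *Assume A1. Let $g$ be a product of features in $L^{8T}$, one at each of the visits $1,\dots,L$ and $L+2,\dots,2L+1$. Let $r$ and $o$ be given by (4) with their profiles. For a square-integrable feature $\phi$ with profile $\ell$,*

$$E\{g\,\phi(x_{L+1},y_{L+1})\}=\sum_kr_k\ell_ko_k .$$

*Under A2, the projection of $g\,y_{L+1}$ on $\mathcal H$, as a function of $x_{L+1}$, is $\sum_kr_ko_km_k$.*

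**Proof.** Condition successively on $\mathcal F_{2L},\dots,\mathcal F_0$. Each feature is replaced by its profile at the current state, and Hölder's inequality gives integrability. The Markov property then yields the formula. The same calculation with $\phi=yh(x)$ gives the projection; it is valid for every $h\in\mathcal H$, because the remaining factors have a square-integrable product. □

## Appendix B: Proof of Theorems

For the upper bounds we condition on the random coefficients, outside a null set. Dominated convergence removes this conditioning. The arguments apply along any sequence of models with the given shape, which gives uniformity.

**Proof of Theorem 1.** For part (i), let $\mathcal B=\operatorname{span}(\beta_1,\dots,\beta_K)$. Through $G$, we identify it with a fixed Euclidean space. Since $E(ze^{ia^\top z})=ia\,e^{-\|a\|^2/2}$, conditioning on the earlier folds gives

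$$EZ=\operatorname{Re}\Big[ie^{i\vartheta}\sum_t\eta_t\,E\Big\{(\omega_t\beta_{S_t}+\zeta_t)\prod_\tau\varphi_{S_\tau}(\omega_\tau,\zeta_\tau)\Big\}\Big]. \tag{6}$$

Define ideal vectors $v_j\in\mathcal B$ by running Step 1 with (6) in place of the thresholded average.

*The ideal vectors span $\mathcal B$ almost surely.* Fix $j$, let $V=\operatorname{span}(v_1,\dots,v_{j-1})$, and let $\Pi$ be the orthogonal projection on $V$. Partition the states by the value of

$$(\alpha_k,\ \sigma_k^2+\|\beta_k\|^2,\ \Pi\beta_k).$$

For $\zeta\in V$, the function $\varphi_k(\omega,\zeta)$ depends only on the block of $k$. Summing over block paths $c$, we get

$$(I-\Pi)v_j=\operatorname{Re}\Big[ie^{i\vartheta}\sum_t\eta_t\omega_t\sum_cP(C=c)\,(I-\Pi)E(\beta_{S_t}\mid C=c)\prod_\tau\varphi_{c_\tau}(\omega_\tau,\zeta_\tau)\Big].$$

This is analytic in the new random coefficients. By F4, either $v_j\notin V$ almost surely, or the expression vanishes identically.

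In the second case, varying $\vartheta$ and $\eta$ shows that the sum over $c$ vanishes for each $t$. Distinct block paths give exponentials of distinct polynomials on $(\mathbb R\times V)^T$. By F3, $E(\beta_{S_t}\mid C)\in V$ for all $t$. Differences of coefficients within a block are orthogonal to $V$, so (2) holds. As the shape is unmasked, $\beta_k$ must be constant on blocks. Then $\beta_{S_1}=E(\beta_{S_1}\mid C)\in V$, and $V=\mathcal B$ because all $\pi_k>0$.

Thus the dimension grows in every round until $\mathcal B$ is reached, and $\bar K$ rounds suffice.

*The estimates follow the ideal vectors.* We show by induction that $\hat v_j=\tilde v_j+e_j$, where

- $\tilde v_j\in\mathcal B$ and $\tilde v_j-v_j=o_p(1)$;
- $\|e_j\|_\infty=O_p(\sqrt{\log p/n})$, and $e_j$ is supported in $\mathcal A$ with probability tending to one.

In particular, $\|e_j\|=O_p(\sqrt{s\log p/n})=o_p(1)$.

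By (6), $EZ=\sum_ka_k\beta_k+\sum_{i<j}b_i\hat v_i$. The coefficients are continuous functions of the inner products among the $\beta_k$ and the $\hat v_i$. By induction they converge to their ideal values, and $EZ$ is supported in $\mathcal A$ with probability tending to one.

Each coordinate of $Z$ is bounded in absolute value by that of $\sum_t\eta_tz_t$, so it is sub-Gaussian. With probability tending to one, all coordinate averages are within half the threshold of their means. Thresholding then removes every coordinate outside $\mathcal A$, and $\|\hat v_j-EZ\|_\infty=O(\sqrt{\log p/n})$. The induction is completed by setting

$$\tilde v_j=\sum_ka_k\beta_k+\sum_{i<j}b_i\tilde v_i,\qquad e_j=\sum_{i<j}b_ie_i+\hat v_j-EZ.$$

*Conclusion.* With probability tending to one, the $\tilde v_j$ span $\mathcal B$, and

$$\beta_k=\sum_jh_{kj}(\hat v_j-e_j),\qquad h_{kj}=O_p(1).$$

Hence $\epsilon_n=O_p(\sqrt{s\log p/n})$, and Lemma 1 gives (3). Also $\hat{\mathcal A}\subset\mathcal A$ with probability tending to one. The last display shows that all coefficients outside $\hat{\mathcal A}$ are uniformly $O_p(\sqrt{\log p/n})$. This proves the selection statement.

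For part (ii), consider

$$M=\tfrac12E\{y_1^2(z_1z_1^\top-I)\}=\sum_k\pi_k\beta_k\beta_k^\top .$$

Given a symmetric estimate $\hat M$ from the first fold, let $\hat V$ hold the eigenvectors for its $\bar K$ eigenvalues of largest modulus. Weyl's inequality gives

$$\|(I-\hat V\hat V^\top)M\|_{\rm op}\le2\|\hat M-M\|_{\rm op}.$$

Each $\beta_k$ equals $Mh_k$, with $\|h_k\|$ bounded in terms of the shape. Thus $\epsilon_n=O(\|\hat M-M\|_{\rm op})$, and by Lemma 1 it remains to construct $\hat M$.

For the polynomial-time estimate, apply F1 to each entry and threshold at $\kappa\sqrt{\log p/n}$. Since $M$ has at most $s^2$ nonzero entries, the Frobenius error is $O_p(s\sqrt{\log p/n})$.

For exhaustive search, let $\mathcal N$ be a union of $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min(2s,p)$. We can take $\log|\mathcal N|=O(s\log p)$. By F1, the values $a^\top Ma$ for $a\in\mathcal N$ can be estimated with maximal error $O_p(\sqrt{s\log p/n})$. Choose $\hat M$ to minimize the maximal discrepancy from these estimates, among symmetric matrices supported on an $s\times s$ principal block. Then

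$$\|\hat M-M\|_{\rm op}\le2\max_{a\in\mathcal N}|a^\top(\hat M-M)a|=O_p(\sqrt{s\log p/n}).\qquad\square$$

**Proof of Theorem 2.** *Sparse frames.* Given $1\le r\le K$, put

$$d=\lfloor(s-K)/r\rfloor,\qquad q=\lfloor(p-K)/(rd)\rfloor .$$

Reserve the first $K$ coordinates, and index $rdq$ of the others by triples $(j,i,a)$ with $j\le r$, $i\le d$ and $a\le q$. For $\xi\in\{1,\dots,q\}^d$, let $U_\xi$ be the $p\times r$ matrix whose $j$th column equals $d^{-1/2}$ on the coordinates $(j,i,\xi_i)$ and zero elsewhere. Then

$$U_\xi^\top U_{\xi'}=\rho I_r,\qquad\rho=J/d,\qquad J=\#\{i:\xi_i=\xi_i'\}.$$

For fixed $\xi$ and uniform $\xi'$, we have $J\sim\operatorname{Bin}(d,1/q)$. Moreover, $d\asymp s$ and $d/q\le p^{-\epsilon'}$ for some $\epsilon'>0$ and all large $p$.

*Part (i).* Take $r=\operatorname{rank}G$, choose $b_k\in\mathbb R^r$ with Gram matrix $G$, and set $\beta_k=U_\xi b_k$. At most $2^dq^{d/2}$ indices agree with a given one in more than $d/2$ places. Hence there are at least $(q/4)^{d/2}$ indices with pairwise $\rho\le1/2$. For two of them,

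$$\|U_\xi b_k-U_{\xi'}b_l\|^2\ge\tfrac34\|b_k\|^2\qquad\text{for all }k,l,$$

so the models are separated under every relabeling. Their Kullback–Leibler divergence per subject is bounded, even with the states revealed. Since $d\log(q/4)\asymp s\log p$, Fano's inequality proves (i).

*Part (ii): the two hypotheses.* Fix a masking partition. Let $\mathcal U\ne\{0\}$ be the span of the coefficient differences within blocks, and let $r=\dim\mathcal U$. Write $\beta_k=\gamma_k+\delta_k$, with $\delta_k\in\mathcal U$ and $\gamma_k\perp\mathcal U$. By (2), the quantities $\alpha_k$, $\gamma_k$ and $\tau_k^2=\sigma_k^2+\|\delta_k\|^2$ are constant on blocks, and

$$E(\delta_{S_t}\mid C)=0. \tag{7}$$

Place the $\gamma_k$ isometrically in the first $K$ coordinates, and identify $\mathcal U$ with $\mathbb R^r$. Let $P_\xi$ be the model with coefficients $\gamma_k+U_\xi\delta_k$. It belongs to the class, and the prior takes $\xi$ uniform.

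Let $Q$ have the same chain and the triples $(\alpha_k,\gamma_k,\tau_k)$. These are functions of the original triples, and at least two distinct triples are merged. So $Q$ has order less than $K_0$.

*The likelihood ratio.* Reveal the block path $C$ as part of the data, which can only help an algorithm. Put

$$e_t=(y_t-\alpha_{C_t}-z_t^\top\gamma_{C_t})/\tau_{C_t},\qquad b_k=\delta_k/\tau_k,$$

so that $\|b_k\|<1$. Given the states, $e_t$ and $z_t$ are independent and standard Gaussian under $Q$. Under $P_\xi$ they are jointly Gaussian with the same marginals and cross-covariance $U_\xi b_{S_t}$. By Mehler's formula, the density ratio for cross-covariance $v$ is

$$\Lambda_v(e,z)=\sum_{j\ge0}\|v\|^jH_j(e)H_j(v^\top z/\|v\|),$$

where $H_j$ are the orthonormal Hermite polynomials and $\Lambda_0=1$. The $j$th terms of $\Lambda_v$ and $\Lambda_{v'}$ have inner product $(v^\top v')^j$.

The likelihood ratio for one subject is $\mathscr L_\xi=E\{\prod_t\Lambda_{U_\xi b_{S_t}}(e_t,z_t)\mid C\}$, where only the states are averaged. Let $S$ and $S'$ be conditionally independent copies of the state path given $C$. Then

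$$E_Q(\mathscr L_\xi\mathscr L_{\xi'})=E\prod_{t=1}^T(1-\rho\,b_{S_t}^\top b_{S'_t})^{-1}=\sum_{j\ge0}c_j\rho^j. \tag{8}$$

The term $c_j\rho^j$ is the inner product of the components of Hermite degree $j$ in the covariates. Taking $\xi=\xi'$ shows that $c_j\ge0$. Clearly $c_0=1$, and (7) gives

$$c_1=\sum_tE\|E(b_{S_t}\mid C)\|^2=0.$$

With $B=(1-\max_k\|b_k\|^2)^{-T}$, we obtain

$$\sum_{j\ge1}c_j\rho^j\le B\rho^2. \tag{9}$$

*Statement (a).* Fix a query $\psi$, and put $\Delta_\xi=E_\xi\psi-E_Q\psi$ and $\mu=E_\xi\psi$. If $E_Q\psi$ is not a valid answer under $P_\xi$, then both $|\Delta_\xi|$ and $\mu(1-\mu)$ are at most $n\Delta_\xi^2$. Consequently,

$$\operatorname{var}_Q\psi\le\mu(1-\mu)+|\Delta_\xi|\le2n\Delta_\xi^2 .$$

Let $\Xi$ be the set of such $\xi$ with a given sign of $\Delta_\xi$, and suppose that its prior mass $\varpi$ is positive. Average over $\Xi$ and apply the Cauchy–Schwarz inequality and (9). For every integer $j$,

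$$\frac1{2n}\le\|E(\mathscr L_\xi\mid\xi\in\Xi)-1\|_{L^2(Q)}^2\le B\,E(\rho^2\mid\xi,\xi'\in\Xi)\le\frac{Bj^2}{d^2}+\frac{B\,P(J>j)}{\varpi}.$$

Take $j=\lfloor d/\sqrt{4Bn}\rfloor$, which tends to infinity. Then

$$\varpi\le4Bn\,P(J>j)\le4Bn(d/q)^{j+1},$$

which is smaller than every fixed power of $1/p$.

Fix the internal randomness of the algorithm and answer all queries with their expectations under $Q$. The queries and the output then do not depend on $\xi$. A union bound shows that all answers are valid with prior probability $1-o(1)$.

Choose $k$ with $\delta_k\ne0$. If a fixed vector is within distance less than $\|\delta_k\|/2$ of both $\gamma_k+U_\xi\delta_k$ and $\gamma_k+U_{\xi'}\delta_k$, then $\rho>1/2$. Each output vector is therefore this close to $\beta_k$ with prior probability at most $P(J>d/2)\to0$. This proves (a).

*Statement (b).* Given $C$ and the $e_t$, each response is affine in its covariates. Hence $F$ has Hermite degree at most $D$ in the covariates. Let $\mathscr L^{\le D}$ be the corresponding projection of the prior-averaged likelihood ratio for $n$ subjects. By (8) and (9),

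$$\|\mathscr L^{\le D}\|^2=E\sum_{j_1+\dots+j_n\le D}\ \prod_{i=1}^nc_{j_i}\rho^{j_i}\le1+\sum_{1\le i\le D/2}\binom ni\frac{B^i\,EJ^{2i}}{d^{2i}} .$$

Since $d\le q$, the moment $EJ^{2i}$ is at most the Bell number of order $2i$, and hence at most $(2i)^{2i}$. The $i$th summand is thus at most $(2eBnD/d^2)^i$, so $\|\mathscr L^{\le D}\|^2=1+o(1)$. The Cauchy–Schwarz inequality gives (b). □

**Proof of Theorem 3.** *Step 1 finds $\mathcal L_*$.* Define ideal profiles by running Step 1 with exact projections. By Lemma 2, a round adds the profile $\Gamma(r\odot o)$, where $r$ and $o$ are evaluated at random combinations of the current profiles.

The current span $\mathcal L$ is always contained in $\mathcal L_*$. If $\mathcal L\ne\mathcal L_*$, minimality of $\mathcal L_*$ implies that some choice of profiles in $\mathcal L$ gives $\Gamma(r\odot o)\notin\mathcal L$. This vector is polynomial in the random coefficients, so by F4 it lies outside $\mathcal L$ almost surely. Since $\mathbf 1\in\mathcal L$ initially, the span equals $\mathcal L_*$ after $\bar K-1$ rounds.

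We claim that the actual features have $L^{8T}$ norms $O_p(1)$, and that their profiles converge in probability to the ideal ones. Suppose that this holds before a round, and condition on the earlier folds. By Hölder's inequality, the regressed variable has $L^8$ norm $O_p(1)$. By Lemma 2, its projection is $\sum_ka_km_k$, where $a$ converges to the ideal $r\odot o$. By A3, the new feature has $L^{8T}$ norm $O_p(1)$, and its profile $(\langle m_k,\hat f\rangle)_k$ converges to $\Gamma(r\odot o)$. This proves the claim.

*Step 2 finds the order.* Condition on Step 1. Let $\mathsf R$ and $\mathsf O$ be the $K\times\bar K$ matrices whose columns are the vectors (4) for the entries of $u$ and $v$. Let $\ell$ be the profile of $\phi$. By Lemma 2, the expectations of $\hat A_0$ and $\hat A_1$ are exactly

$$A_0=\mathsf R^\top\mathsf O,\qquad A_1=\mathsf R^\top D_\ell\mathsf O,$$

and the sampling errors are $O_p(n^{-1/2})$.

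The objects $\mathsf R$, $\mathsf O$ and $\ell$ converge to their ideal versions. By resolvability and F4, each new ideal column almost surely avoids any given proper subspace. The ideal matrices therefore have rank $K$.

Resolvability also gives $\Gamma\mathbb R^K\subset\mathcal L_*$. As the $m_k$ are distinct, $\mathcal L_*$ separates the states, and it contains $\mathbf 1$. The ideal $\ell$ thus has distinct nonzero entries almost surely.

The $K$th singular value of $\hat A_0$ converges to a positive limit, while any later ones are $O_p(n^{-1/2})$. Hence $P(\hat K=K)\to1$.

*Step 3 isolates each state.* With $+$ denoting the pseudo-inverse and $E_{kk}$ a diagonal matrix unit,

$$A_0^+A_1=\mathsf O^+D_\ell\mathsf O .$$

Its nonzero eigenvalues are the $\ell_k$, with spectral projectors $\Pi_k=\mathsf O^+E_{kk}\mathsf O$. Thus

$$X_k=\Pi_kA_0^+=\mathsf O^+E_{kk}(\mathsf R^\top)^+,\qquad\mathsf OX_k\mathsf R^\top=E_{kk}.$$

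Near the ideal limit, the rank-$K$ truncated pseudo-inverse and the projectors for the simple real eigenvalues are smooth functions of the two matrices. After relabeling,

$$\hat X_k=\hat\Pi_k\hat W=X_k+O_p(n^{-1/2}).$$

By Lemma 2, the projection of $(v^\top\hat X_ku)y_{L+1}$ on $\mathcal H$ is

$$\sum_l(\mathsf O\hat X_k\mathsf R^\top)_{ll}\,m_l=m_k+O_p(n^{-1/2}).$$

The regressed variable has $L^8$ norm $O_p(1)$. A final application of A3 proves the rate. □

**Proof of Theorem 4.** For (i), we adapt the invariant-subspace argument used to minimize weighted automata [24]. Write $R_j=R_j(\mathcal L_*)$ and $O_j=O_j(\mathcal L_*)$, with $R_0=\operatorname{span}(\pi)$ and $O_0=\operatorname{span}(\mathbf 1)$. Regard the elements of $R_j$ as rows.

Since $\pi^\top P=\pi^\top$, $P\mathbf 1=\mathbf 1$ and $\mathbf 1\in\mathcal L_*$, both sequences increase. Once two consecutive terms agree, all later terms agree. Because $L\ge K-1$, the spaces $R=R_L$ and $O=O_L$ satisfy

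$$RD_\ell P\subset R,\qquad PD_\ell O\subset O\qquad\text{for all }\ell\in\mathcal L_* .$$

Taking $\ell=\mathbf 1$ and using invertibility gives $RP=R$ and $PO=O$. Consequently, $R$ and $O$ are invariant under every $D_\ell$ with $\ell\in\mathcal L_*$.

Partition the states into the joint level sets of $\mathcal L_*$. The algebra generated by these $D_\ell$ contains the indicator matrix $D_c$ of every block $c$. Hence $R$ and $O$ are invariant under all $D_c$.

If all blocks are singletons, then $\pi\in R$ and $\mathbf 1\in O$ give $R=O=\mathbb R^K$, so the model is resolvable. Otherwise, fix $t$ and a block path $c$. The vector $a_k=P(S_t=k,\,C=c)$ equals $r\odot o$, where

$$r^\top=\pi^\top D_{c_1}P\cdots PD_{c_t}\in R,\qquad o=PD_{c_{t+1}}\cdots PD_{c_T}\mathbf 1\in O .$$

Thus $\Gamma a\in\mathcal L_*$ is constant on blocks. Since

$$(\Gamma a)_k=P(C=c)\,\langle m_k,E(m_{S_t}\mid C=c)\rangle,$$

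and the seed profiles also lie in $\mathcal L_*$, the partition is masking. Hence an unmasked model is resolvable.

Conversely, take a masking partition. For profiles constant on its blocks, $r\odot o$ is a linear combination of the vectors $(P(S_{L+1}=k,\,C=c))_k$. So $\Gamma(r\odot o)$ is again constant on blocks, and the same is therefore true of every element of $\mathcal L_*$. A resolvable model would have $\Gamma\mathbb R^K\subset\mathcal L_*$, forcing $m_k=m_l$ within blocks. This contradicts A1.

For (ii), use the profile $\ell$ at visit $L+2$ and the constant feature elsewhere. Then $\Gamma(r\odot o)=N\ell$. So $\mathcal L_*$ is invariant under $N$, and the hypothesis gives $\mathcal L_*=\mathbb R^K$. An invertible stochastic matrix has no zero column, so $\pi^\top P^{L-1}$ has positive entries. Varying the profile at visit $L$ gives $R_L=\mathbb R^K$, and varying it at visit $L+2$ gives $O_L=\mathbb R^K$.

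Finally, $\det(\mathbf 1,N\mathbf 1,\dots,N^{K-1}\mathbf 1)$ is a polynomial in $(\pi,P,\Gamma)$. At $P=I$ and diagonal $\Gamma$ with distinct $\pi_k\Gamma_{kk}$, it is a nonzero Vandermonde determinant. It is therefore nonzero almost everywhere, and this remains true within any band, since each band contains $I$. □

**Proof of Proposition 1.** Let $\theta=\Sigma^{-1}E(xw)$, which is $s$-sparse and satisfies $\|\theta\|\le\kappa\|w\|_{L^2}$. Chebyshev's inequality gives $\hat\varsigma=O_p(1)$, and $\hat\varsigma\ge\|w\|_{L^4}$ with probability tending to one.

Apply F1 to $\hat c$, and Bernstein's inequality to $(\hat\Sigma-\Sigma)\theta$. With probability tending to one, $\|\hat\Sigma\theta-\hat c\|_\infty\le\lambda$, so $\theta$ is feasible. Then $h=\hat\theta-\theta$ satisfies $\|h_{\mathcal A^c}\|_1\le\|h_{\mathcal A}\|_1$, where $\mathcal A$ is the support of $\theta$. By F2,

$$\|h\|^2/\kappa\le h^\top\hat\Sigma h\le2\lambda\|h\|_1\le4\lambda\sqrt s\,\|h\|.$$

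Thus $\|h\|=O_p(\sqrt{s\log p/n})$. The sub-Gaussian assumption converts this into both bounds in A3. □

## References

[1] A. Anandkumar, D. Hsu, S. M. Kakade, A method of moments for mixture models and hidden Markov models, COLT (2012).

[2] G. Arpino, R. Venkataramanan, Statistical-computational tradeoffs in mixed sparse linear regression, COLT (2023); arXiv:2303.02118.

[3] M. Brennan, G. Bresler, Reducibility and statistical-computational gaps from secret leakage, COLT (2020).

[4] E. Candès, T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, Ann. Statist. 35 (2007) 2313–2351.

[5] J. Chen, A. Khalili, Order selection in finite mixture models with a nonsmooth penalty, J. Amer. Statist. Assoc. 103 (2008) 1674–1683.

[6] A. Damian, J. D. Lee, J. Bruna, The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models, arXiv:2506.05500.

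[7] I. Diakonikolas, G. Iakovidis, D. M. Kane, N. Zarifis, Robust learning of multi-index models via iterative subspace approximation, preprint (2025).

[8] I. Diakonikolas, D. M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, FOCS (2017).

[9] J. Fan, H. Liu, Z. Wang, Z. Yang, Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval, preprint (2018).

[10] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao, Statistical algorithms and a lower bound for detecting planted cliques, J. ACM 64 (2017).

[11] D. Hsu, S. M. Kakade, T. Zhang, A spectral algorithm for learning hidden Markov models, J. Comput. System Sci. 78 (2012) 1460–1480.

[12] Y. Hung, Y. Wang, V. Zarnitsyna, C. Zhu, C. F. J. Wu, Hidden Markov models with applications in cell adhesion experiments, J. Amer. Statist. Assoc. 108 (2013) 1469–1479.

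[13] A. Khalili, P. Liu, H. Nguyen, N. Ho, Joint estimation and feature selection in overspecified finite mixture of regressions, arXiv:2610.22851.

[14] D. Kunisky, A. S. Wein, A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.

[15] L. Lehéricy, Consistent order estimation for nonparametric hidden Markov models, Bernoulli 25 (2019) 464–498.

[16] K.-C. Li, N. Duan, Regression analysis under link violation, Ann. Statist. 17 (1989) 1009–1052.

[17] X. Li, A. Safikhani, A. Shojaie, Estimation of high-dimensional Markov-switching VAR models with an approximate EM algorithm, arXiv:2210.07456.

[18] Y. Lin, X. Song, Order selection for regression-based hidden Markov model, J. Multivariate Anal. (2022) 105061.

[19] G. Lugosi, S. Mendelson, Mean estimation and regression under heavy-tailed distributions: a survey, Found. Comput. Math. 19 (2019) 1145–1190.

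[20] T. Manole, A. Khalili, Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure, Ann. Statist. 49 (2021) 3043–3069.

[21] E. Mossel, S. Roch, Learning nonsingular phylogenies and hidden Markov models, Ann. Appl. Probab. 16 (2006) 583–614.

[22] J. Pohle, R. Langrock, F. M. van Beest, N. M. Schmidt, Selecting the number of states in hidden Markov models: pitfalls, practical challenges and pragmatic solutions, arXiv:1701.08673.

[23] M. Rudelson, S. Zhou, Reconstruction from anisotropic random measurements, IEEE Trans. Inform. Theory 59 (2013) 3434–3447.

[24] M. P. Schützenberger, On the definition of a family of automata, Information and Control 4 (1961) 245–270.

[25] N. Städler, P. Bühlmann, S. van de Geer, $\ell_1$-penalization for mixture regression models, TEST 19 (2010) 209–256.

[26] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala, Fundamental limits of weak learnability in high-dimensional multi-index models, preprint (2024).
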